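# The space of interactions for sequences and cycles of patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of a fixed number of Ising spins, each of which sees the last $D$ states of the network, is required to reproduce $p$ unbiased random patterns in order, either as an open sequence or as a cycle longer than $D$. The constraints are shifts of one another and every output returns as an input. For $p$ proportional to $D$ we prove that there is a deterministic critical stability $\kappa_*\ge0$, and we determine the exponential rate of the fractional volume of solutions for every $0\le\kappa<\kappa_*$. The rate is obtained from the zero-temperature limit of a replica-symmetric saddle point whose order parameters depend on the position in the sequence. For cycles this reduces to three scalar equations. If $\kappa_*=0$, the volume at $\kappa=0$ is smaller than any exponential.

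## 1. Introduction

Gardner (1988) calculated the fraction of the space of interactions which stores a set of random patterns, and asked for an extension to cycles of patterns. Her formula was proved by Shcherbina and Tirozzi (2003); see also Talagrand (2011). These proofs, like the cavity derivation of Mézard (1989), use the independence of the constraints.

Independence is lost in a network with transmission delays. Hebbian storage in such networks was analysed by Herz *et al* (1991). For optimal interactions, Schröder *et al* (1996) set up the volume for a single spin but could not perform the average. Their simulations gave capacities of $1.70\pm0.02$ for a cycle and $1.82\pm0.02$ for an open sequence, against 2 for independent patterns (Cover 1965). Here the volume is calculated in both cases, for any fixed number of spins.

There are $K$ spins, with dynamics

$$S_a(t)=\operatorname{sgn}\sum_{b=1}^K\sum_{i=1}^D J_{ab}(i)S_b(t-i).\tag{1}$$

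The patterns $\xi_a(t)$, $t\in\mathbb Z_n$, are independent uniform signs. For a *cycle* $n=p$, and for an *open sequence* $n=p+D$. The volume factorises over the spins, so we take $a=1$ and put $x=\xi_1$. The $N=KD$ interactions of this spin have stability $\kappa$ if

$$x_t\sum_{b,i}J_b(i)\xi_b(t-i)\ge\kappa|J|\qquad t=1,\dots,p.\tag{2}$$

Let $V(\kappa)$ be the fraction of the unit sphere on which (2) holds. We let $n\to\infty$ with $K$ fixed, $D/n\to\beta\in(0,1)$ and $p/n\to\rho$. Put $\ell=K\beta$, so that the storage ratio $p/N$ tends to $\alpha=\rho/\ell$. The constrained times occupy the arc $\mathcal A=(0,\rho]$ of the variable $\tau=t/n$. Functions of $\tau$ are turned into vectors by averaging over cells. Norms $\|f\|_j=(n^{-1}\sum|f_t|^j)^{1/j}$ and scalar products are normalised, $\|f\|=\|f\|_2$, and "whp" means with probability tending to one.

Let $X_a$ be the circulant matrix with entries $\xi_a(t-i)/\sqrt n$, and let $\Pi$ project on the coordinates $1,\dots,D$. For standard Gaussian interactions the magnetic fields have covariance

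$$L=1_{\mathcal A}\sum_aX_a\Pi X_a^{\mathsf T}\,1_{\mathcal A}.\tag{3}$$

Following Gardner and Derrida (1988), we first replace the constraints by a cost $U$. For $\lambda>0$ put $B=L(1+\lambda L)^{-1}$ and

$$\mathcal Z=\int\exp\Big(-\sum_{t\le p}U(x_th_t)\Big)\,\mathrm dN(0,B)(h).\tag{4}$$

The order parameters are six functions on $\mathcal A$: a bounded $z\ge0$; a $\chi$ bounded away from $0$ and $\infty$; $b,c\in L^2$; and non-negative $q,r\in L^1$. They define three auxiliary systems, in which $\eta_t,g,g'$ are independent quenched standard Gaussians.

* **(I)** The law $N(0,B)$ weighted by $\exp\sum_t(\sigma_th_t-\frac12z_th_t^2)$, where $\sigma=cx+\sqrt r\,\eta$. It has covariance $\Sigma=B(1+zB)^{-1}$ and mean $\Sigma\sigma$.
* **(II)** For each $\tau$, the scalar law $N(b+\sqrt q\,g,\chi)$ weighted by $e^{-U(h)}$.
* **(III)** The same scalar law weighted by $\exp[(c+\sqrt r\,g')h-\frac12zh^2]$.

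Let $F_{\rm II}(\tau)$ and $F_{\rm III}(\tau)$ be the expected logarithms of the normalising constants. Let $F_{\rm I}$ be the limit of the same quantity for (I), divided by $n$.

In each system consider the quenched averages of the thermal mean, of its square, and of the thermal variance. In (I) these refer to $x_th_t$ and are taken as weak limits in $\tau$. All these limits exist by § 2. A *saddle point* is a choice of order parameters for which the three systems have the same three averages at almost every $\tau\in\mathcal A$. Its value is

$$\Phi=F_{\rm I}+\int_{\mathcal A}(F_{\rm II}-F_{\rm III})\,\mathrm d\tau.\tag{5}$$

**Theorem 1.** *Let $\lambda>0$, and let $U\ge0$ be convex, non-increasing and non-constant, with Lipschitz derivative. A saddle point exists, all saddle points have the same value $\Phi$, and $n^{-1}\ln\mathcal Z\to\Phi$ in probability.*

Write $\Phi_\epsilon(k)$ for this value when $U(h)=(k-h)_+^2/2\epsilon$ and $\lambda=\epsilon^2$.

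**Theorem 2.** *For $k>0$ the limit $G(k)=\lim_{\epsilon\to0}\Phi_\epsilon(k)$ exists in $[-\infty,0]$, and*

$$\kappa_*^{-2}=\lim_{k\to\infty}-2G(k)/k^2\tag{6}$$

*exists in $(0,\infty]$. Put $G(0)=G(0+)$.*

*(a) If $0\le\kappa<\kappa_*$ then, in probability,*

$$\frac1n\ln V(\kappa)\to\inf_{s>0}\Big[G(\kappa\sqrt{\ell s})+\frac\ell2(s-1-\ln s)\Big]>-\infty.\tag{7}$$

*(b) If $\kappa>\kappa_*$ then whp (2) has no non-zero solution.*

*(c) If $\kappa_*=0$ then $n^{-1}\ln V(0)\to-\infty$ in probability.*

*(d) $\kappa_*>0$ when $\alpha$ is below an absolute constant.*

The form (5) is that of the expectation-consistent approximation of Opper and Winther (2005); Kabashima (2008) obtained a related formula by replicas for rotationally invariant patterns. Iterative algorithms with Fourier matrices have been analysed by Dudeja *et al* (2023), using independent random signs, and by Gorini *et al* (2026). In (2) the signs are the very bits which form the matrix, and we require the Gibbs measure under hard constraints.

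In § 2 the fields generated from the patterns are shown to have a Gaussian structure. In § 3 this is combined with a random deletion of constraints to prove theorem 1. The deletion replaces the usual removal of a pattern, which is not available here. In § 4 we show that small errors can be removed, and theorem 2 follows in § 5. The scalar equations for cycles are given in § 6. The global stability of the saddle point is proved in the appendix.

## 2. Gaussian fields generated by the patterns

Let $\hat f$ be the unitary Fourier transform, so that $X_a$ multiplies $\hat f$ by $\hat\xi_a$. We work locally in frequency, as Sen and Virág (2013) do for Toeplitz matrices.

Attach to each site $t$, besides its bits, a uniform $u_t\in[0,1]$ and standard Gaussians $\eta_t^1,\eta_t^2,\dots$, all independent. A *field* is a sequence in $n$ of random vectors. Approximations of fields refer to $\limsup_n(E\|f\|^2)^{1/2}$. A field is *stationary* if shifting the site variables shifts it.

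We use hypercontractivity (see Mossel *et al* 2010). With Hölder's inequality at each frequency, for the exponents $2m+2$ and $2+2/m$, it gives

$$E\|X_af\|^2=E\|X_a^{\mathsf T}f\|^2\le C(m+1)E\|f\|^2\quad\text{if $f$ has degree $\le m$ in the bits.}\tag{8}$$

### 2.1. Wick's formula

Fix centred functions $f_1,\dots,f_m$ of the variables at one site, with all moments finite. A tensor $T$ defines the *form*

$$I(T)=\sum T(s_1,\dots,s_m)f_1(s_1)\cdots f_m(s_m),$$

summed over distinct sites. Its moments are controlled by the Euclidean norm $|T|$. A *flattening* of a tensor is the matrix obtained by dividing its indices into two non-empty groups.

An array $T(t;s_1,\dots,s_m)$ is *bounded* if all its flattenings have operator norm $O(1)$. It is *flat* if in addition all flattenings of every $T(t;\cdot)$ have norm $O(n^{-1/2})$. For $m=1$ we require instead that the entries be $O(n^{-1/2})$.

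**Lemma 1.** *Let $T_1,\dots,T_j$, $j\ge2$, be bounded arrays. All flattenings of $\sum_ta_t\bigotimes_iT_i(t;\cdot)$ have norm $O(\max|a_t|)$. For bounded $a$, the array $a_t\bigotimes_iT_i(t;\cdot)$ is bounded and its Fourier transform in $t$ is flat.*

*Proof.* We orient the tensor network as in Mingo and Speicher (2012). Given a flattening, divide the factors into two non-empty classes, so that each factor in the first has a column index and each in the second has a row index. View a factor of the first class as a map from its column indices to $t$ and its row indices. View one of the second as a map from $t$ and its column indices to its row indices.

The flattening is the composition of these maps with the map which sets all copies of $t$ equal and multiplies by $a_t$. That map has norm $\max|a_t|$. Adding a factor $\delta_{tt'}$ proves boundedness of the array. Flatness follows because the Fourier matrix is unitary with entries of modulus $n^{-1/2}$. ∎

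The next lemma is a version of the contraction criterion of Nualart and Peccati (2005).

**Lemma 2.** *A product of forms $I(T_i(t_i;\cdot))$ with flat arrays obeys Wick's formula up to $O(n^{-1/2})$ in $L^2$, uniformly in the $t_i$. That is, it is the sum over partial pairings of the covariances of the pairs times the form of the tensor product of the unpaired factors. Deleting a given site from one of the forms also costs $O(n^{-1/2})$.*

*Proof.* Fixing one index of $T_i(t_i;\cdot)$ leaves a tensor of norm $O(n^{-1/2})$, which gives the last assertion.

Now multiply $I(\bigotimes T_i)$ by one more form $I(T')$, and sum over the coincidences of sites. At a coincidence, split the product of the two site functions into its mean and a centred part. A term containing a centred part has an identified index which is not contracted. It is $O(n^{-1/2})$ by the bound just stated and the Schwarz inequality.

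The other terms with coincidences are contractions. If $T'$ is only partly contracted, or meets two different factors, it acts through one of its flattenings. If it is contracted with only part of one $T_i$, that factor does. In these cases the term is $O(n^{-1/2})$. What remains are the full contractions of $T'$ with one factor.

The requirement of distinct sites does not affect these bounds, since $1\{s=s'\}=E\varepsilon_s\varepsilon_{s'}$ for independent signs. Induction completes the proof. ∎

In particular, the $\hat\xi_a(\omega)$ at distinct non-opposite frequencies are asymptotically independent Gaussians. Hence $\|\hat\xi_a\|_j\le C_j$ and $\operatorname{tr}L^2\le Cn$ whp.

### 2.2. The limiting space

Let $e_j$ multiply the $t$th coordinate by $e^{2\pi ijt/n}$. A *word* is a product of operators $e_j$ and $X_ae_jX_a^{\mathsf T}$. Each word can be written $M=e_jM^\circ$, where $M^\circ$ preserves stationarity.

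We construct inductively a family of *Gaussian fields*, closed under conjugation and initially empty. They are stationary finite sums of forms with flat arrays, and any two satisfy

$$EZ_0Z'_0\ \text{converges},\qquad\max_{t\ne0}|EZ_0Z'_t|\to0.\tag{9}$$

By lemma 2 their values at a site are asymptotically jointly Gaussian, in the sense of moments. They are asymptotically independent of the variables at that site, and of the variables and Gaussian fields at any second site.

A *Wick product* $W$ is obtained in one of two ways. Either we tensor the arrays of at least two Gaussian fields, or we tensor those of any number with the array $\delta_{ts}$ carrying a centred function of $(x_s,u_s,\eta_s)$. The functions allowed are polynomials in $x$, the $\eta^i$ and the indicators $1\{u<\theta\}$ with $\theta$ rational.

For two Wick products put $c_t=EW_0W'_t$. By lemma 2, $c_0$ converges and $\max_{t\ne0}|c_t|\to0$. If either product has only one factor, then $c_t=0$ for $t\ne0$. Otherwise the tensor of $W_0$ has a flattening of rank one, and lemma 1 gives

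$$\sum_{t\ne0}|c_t|^2=E\Big[W_0\sum_{t\ne0}\overline{c_t}\,W'_t\Big]\le C\max_{t\ne0}|c_t|\to0.$$

Thus the cross-spectrum of $W$ and $W'$, which is bounded, converges to a constant in mean square over $\omega$.

The transform of $M^\circ W$ at $\omega$ is a product of one value of $\hat W$ and an even number of values of the $\hat\xi_a$ or their conjugates, all within a fixed distance of $\omega$. Each factor is flat, so lemma 2 applies. By lemma 1, the terms with at least three unpaired factors transform back into a stationary sum $Z$ of flat forms.

Consider the terms with one unpaired factor. By stationarity, for all but $O(1)$ values of $\omega$, only a factor and a conjugated factor at the same frequency can be paired. The remaining factor is then at frequency $\omega$. Each spin $a$ occurs an even number of times, and $W$ is uncorrelated with $\xi_a$ for $a\ne1$. The remaining factor is therefore $\hat W(\omega)$ or $\hat x(\omega)$, and

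$$M^\circ W=c_MW+c'_ME[W_0x_0]\,x+Z+o(1).\tag{10}$$

The constants depend only on the word, and $c_M$ is unchanged if $M$ is replaced by $Me_j$. By lemma 2 the cross-spectra of the fields $M^\circ W$ are asymptotically polynomials in those of Wick products, so they too converge to constants. Hence (9) persists when $Z$ is added to the family. We add all such fields, in countably many steps.

Let $\Omega$ be a probability space carrying a uniform $\tau$, the variables $x,u,\eta^i$, and the limiting Gaussian family, all independent. A polynomial in these variables, trigonometric in $\tau$, defines a field. The empirical moments of this field converge in probability to the moments on $\Omega$.

By density and a diagonal argument, every element of $L^2(\Omega)$ defines a field, uniquely up to $o(1)$. This correspondence respects scalar products and sitewise Lipschitz maps, and we identify the two objects.

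Let $\mathcal H$ consist of the real elements with zero mean given $\tau$, and call its polynomial elements *local*. Decompose it orthogonally as

$$\mathcal H=\mathcal X\oplus\mathcal G\oplus\mathcal R.$$

Here $\mathcal X=\{c(\tau)x\}$, and $\mathcal G$ is the closed span of the Gaussian fields with coefficients depending on $\tau$. Given $\tau$, the elements of $\mathcal G$ are jointly Gaussian. The space $\mathcal R$ is spanned in the same way by the Wick products orthogonal to $x$.

Let $\mathfrak B$ be the norm-closed algebra generated by the bounded continuous functions of $L$ and the bounded functions of $\tau$. A *test field* is a finite sum of local fields multiplied by smooth functions supported in the interior of $\mathcal A$.

**Lemma 3.** *(a) Each $M\in\mathfrak B$ preserves $\mathcal H$ and maps $\mathcal X$ into $\mathcal X\oplus\mathcal G$. For $R\in\mathcal R$ we have $MR-\delta_MR\in\mathcal G$, where $\delta_M(\tau)$ is the weak limit of $EM_{tt}$.*

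*(b) Fix a rational $\theta<1$. Consider fields built from $x$ and the $\eta^i$ by sums, operators in $\mathfrak B$, and maps $f\mapsto1\{u<\theta\}xF(xf)$ with $F$ Lipschitz. On $\{u\ge\theta\}$ each of them equals an element of $\mathcal X\oplus\mathcal G$ plus a sum $\sum a_i(\tau)\eta^i$.*

*(c) If $Y$ is a test field, then $LY\in\mathcal H$, and the coordinates of $Y$ and $LY$ have uniformly bounded moments of every order. If $f\in\mathcal H$ and $y=(1+\lambda L)^{-1}1_{\mathcal A}f$, there are test fields with $Y\to y$ and $LY\to Ly$.*

*(d) Let $0\le f\in L^8(\Omega)$ be supported on $\mathcal A$, and let $\delta>0$. There is a test field $Y$ such that, on $\Omega$,*

$$\|(f-xY)_+\|_8\le\delta,\qquad\|Y\|\le2\|f\|+\delta,$$
$$\|(L-\ell)Y\|_8\le C\sqrt\ell\,\|Y\|,\qquad\|(L-\ell)Y\|\le C\sqrt{\ell\rho}\,\|Y\|,$$

*where $C$ is an absolute constant.*

*Proof.* (a) Up to an error of bounded degree, which stays $o(1)$ under words by (8), a local field $f$ is a combination of words applied to Wick products. So (10) gives the assertion for words. Taking $R=\eta^1$ identifies $\delta_M$.

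Next put $g=X_a^{\mathsf T}f$, and discard such errors. Then $Eg_i=0$ for $i\ne0$, since the part of $f_t$ of first order involves only site $t$. Also $\hat g(\omega)$ is a polynomial in flat forms at frequencies within a fixed distance of $\omega$. Its values at frequencies a sufficiently large fixed distance apart are therefore asymptotically uncorrelated. Hence every weak limit of $n^{-1}\sum_{i\ne0}E|g_i|^2\delta_{i/n}$ has a trigonometric polynomial as its density.

We may thus replace $\Pi$, with arbitrarily small error on $g$, by a trigonometric polynomial vanishing at $0$. The factors $1_{\mathcal A}$ can be replaced by trigonometric polynomials because the coordinates of local fields have bounded variances. These replacements do not change the degree. By (8) and induction, each $L^jf$ is approximated by combinations of words applied to $f$, with the degree fixed.

Equation (8) also gives $\|L^jf\|\le C^jj!$ in the limit. The limiting spectral measure of $L$ at $f$ therefore has an exponential moment, and polynomials are dense in its $L^2$ space, even with a polynomial weight.

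So each generator of $\mathfrak B$ is approximated by combinations of words on any finite set of local fields. This property passes to products and norm limits, and (a) follows. Including $\eta^1$ in the finite set ensures that the functions $\delta_M$ converge.

(b) Repeat the construction using only local fields which are odd in $(x,\eta,Z)$, depend on $u$ only through $1\{u<\theta\}$, and are linear in $(x,\eta,Z)$ on $\{u\ge\theta\}$. The three components of such a field are of the same kind. By (10) this class is preserved by words, so its closure is preserved by $\mathfrak B$. On $\{u<\theta\}$ the closure contains every odd square-integrable function of the generators, so it is preserved by the stated maps.

(c) Expand the smooth functions in absolutely convergent Fourier series. Before its final restriction to $\mathcal A$, $LY$ is then a sum of terms, each of which is some $e_j$ times a stationary field. By (8) their sizes are summable, and hypercontractivity bounds the higher moments.

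For the last assertion, approximate $f$ by a local field and the resolvent by a polynomial. Then approximate the result by test fields with the degree fixed, and use (8).

(d) Approximate $f|_{x=1}+f|_{x=-1}$ in $L^8$ by a function $Q$ which does not involve $x$, such that $Y=xQ$ is a test field. This gives the first two bounds. Moreover $Y=cx+R$ has no component in $\mathcal G$. The approximations in (a) apply to polynomials in $L$ and smooth functions of $\tau$, so $(L-\ell)Y\in\mathcal X\oplus\mathcal G$.

We bound its second moment given $\tau$. For $t\ne s$ we have $EL_{ts}^2\le2N/n^2$. Applying (a) to $(L-\ell)a(\tau)(L-\ell)$ with $a\ge0$ shows that $R$ contributes at most $2\ell\|R\|^2$. The contribution of $cx$ is the second moment of

$$n^{-1}\sum_{a,i}\sum_{s\ne t}c_s\,\xi_a(t-i)\xi_a(s-i)x_s.$$

Each monomial occurs at most six times, so this is at most $6\ell\|c\|^2$ in the limit. Conditional Gaussianity gives the last two bounds. ∎

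## 3. The order parameters at positive temperature

Let $\Lambda$ be the Lipschitz constant of $U'$, and let $\psi(a)$ be the mean of the law proportional to $e^{-U}N(a,\chi)$. The variance of this law is $\chi\psi'(a)$, and $(1+\Lambda\chi)^{-1}\le\psi'<1$.

We say that the order parameters are *realised* if there are fields $\zeta=bx+Z$ and $\sigma=cx+R$ supported on $\mathcal A$, where $Z\in\mathcal G$ and $R\in\mathcal R$ have conditional variances $q$ and $r$, such that on $\mathcal A$

$$\begin{aligned}\bar h&:=\Sigma\sigma=x\psi(x\zeta)=v(\zeta/\chi+\sigma),\\ v&:=\delta_\Sigma=\chi E[\psi'(x\zeta)\mid\tau]=(z+1/\chi)^{-1}.\end{aligned}\tag{11}$$

By lemma 3(a), $\langle\sigma,M\sigma\rangle=\langle cx,Mcx\rangle+\int r\delta_M$ for $M\in\mathfrak B$. So $R$ may replace $\sqrt r\,\eta$ in system (I), and (11) implies the saddle-point conditions.

Let $\pi$ be the random law proportional to $e^{-U}N(x\zeta,\chi)$. The following lemma is proved in the appendix.

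**Lemma 4.** *Every saddle point is realised. If two costs $U$ and $U_1$, with the same $B$, have realised saddle points of values $\Phi$ and $\Phi_1$, then*

$$\Phi_1+\int_{\mathcal A}E\pi_1(U_1-U)\,\mathrm d\tau\le\Phi.\tag{12}$$

*This includes the zero cost, for which $\zeta=\sigma=z=0$, $\chi=\delta_B$ and the value is zero.*

*Proof of theorem 1.* Uniqueness of the value is (12) with $U_1=U$. We construct a realised saddle point from the Gibbs measure.

*Step 1: deleted constraints.* Fix a rational $\theta\in(0,1)$ and keep the cost at site $t$ only if $u_t<\theta$. Write $h=B^{1/2}w$ with $w$ standard Gaussian, and put $y=-1_{\mathcal A}1\{u<\theta\}xU'(xh)$. Bars denote thermal means. Gaussian integration by parts gives $\bar h=B\bar y$.

In the variable $w$ the energy has Hessian between $1$ and $1+\Lambda/\lambda$. Consider the Langevin iteration

$$w\leftarrow(1-s)w+sB^{1/2}y+\sqrt{2s}\,\eta^i,$$

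started at zero. For small $s$ and a number of steps independent of $n$, it approximates the Gibbs measure to any accuracy in the normalised Wasserstein distance $W_2$ (Dalalyan 2017, theorem 1).

Run independent copies of this iteration, with outputs $h^1,h^2,\dots$. By lemma 3(b) and exchangeability, on $\{u\ge\theta\}$ we have

$$h^j=\zeta+\sqrt{\chi(\tau)}\,g_j,\qquad\zeta\in\mathcal X\oplus\mathcal G,$$

where the $g_j$ are independent standard Gaussians. The terms in the $\eta^i$ do not contribute to $\zeta$, because different copies use different noises.

Averages over many copies approximate thermal averages. Now let the accuracy increase. The parameters $\zeta$ and $\sqrt\chi$ converge in $L^2$, and $\bar h,\bar y\in\mathcal H$. At all but a vanishing fraction of the deleted sites, the Gibbs marginal of $h_t$ is asymptotically $N(\zeta_t,\chi)$.

The Brascamp–Lieb and Cramér–Rao inequalities place the thermal variance between $(B(1+\Lambda B)^{-1})_{tt}$ and $B_{tt}\le N/n$. The lower bound is at least $L_{tt}^2/(L+(\lambda+\Lambda)L^2)_{tt}$. So $\chi$ is bounded above and below on $\mathcal A$, uniformly in $\theta$.

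*Step 2: retained constraints.* The marginal of $h_t$ with constraint $t$ deleted does not depend on $u_t$. By lemma 2 we may choose a representative of $\zeta$ in which $\zeta_t$ does not depend on $u_t$ either. The conclusion of step 1 therefore holds for this cavity marginal at the retained sites as well.

Restoring the constraint multiplies the marginal by $e^{-U}$. Moments converge too, since thermal fluctuations are uniformly sub-Gaussian. Hence $\bar h=x\psi(x\zeta)$ on $\{u<\theta\}$ and $\bar h=\zeta$ elsewhere. In both cases $\bar h=\zeta+\chi\bar y$.

*Step 3: closing the equations.* Let $v(\tau)$ be the average thermal variance, and put

$$z=1/v-1/\chi\in[0,\Lambda],\qquad\sigma=\bar h/v-\zeta/\chi=\bar y+z\bar h.$$

Write $\zeta=bx+Z$. By Gaussian integration by parts, the component of $\bar h$ in $\mathcal G$ is $(v/\chi)Z$. So $\sigma=cx+R$ has no such component. From $\bar h=B\bar y$ we obtain $\bar h=\Sigma\sigma$.

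The component of $\bar h$ in $\mathcal R$ is $vR$ by the definition of $\sigma$, and it is $\delta_\Sigma R$ by lemma 3(a). It is non-zero for almost every $\tau\in\mathcal A$, since $\psi(a)>a$ makes $\bar h$ depend on $u$. Therefore $\delta_\Sigma=v$.

*Step 4: the limit $\theta\to1$.* By the transport and logarithmic Sobolev inequalities (see Ledoux 2001), the mean square distance $W_2^2$ between the diluted and the full Gibbs measures is $O(1-\theta)$. So $\bar h$ and $\bar y$ converge in $L^2$, and the thermal covariances converge in $L^1$.

Integration by parts at one site gives $v/\chi=1+E[\operatorname{Cov}(h,y)\mid\tau]$. Thus $\chi$ and $z$ converge boundedly in measure, and $\zeta$ and $\sigma$ converge in $L^2$. The limits satisfy (11), and the Gibbs average of $n^{-1}\sum_{t\le p}U(x_th_t)$ tends to $\int E\pi(U)$.

*Step 5: integration.* Apply this to $sU$ for $0<s\le1$. By (12), $\Phi(sU)$ is convex on $[0,1]$ with subgradient $-\int E\pi_s(U)$, and it vanishes at $0$. The derivatives in $s$ of $n^{-1}\ln\mathcal Z$ are bounded and converge to this subgradient. Integrating over $s$ proves the theorem. ∎

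## 4. Removal of small errors

A soft cost leaves some constraints violated. To repair them we must exclude obstructions concentrated on a few sites. Such a step also occurs in ellipsoid fitting (Koehler and Sohn 2026), where the constraints are independent. Here we use Maurey's empirical method (see Rudelson and Vershynin 2008). Put

$$\|f\|_*=\sup_{s>0}s\,\big(n^{-1}\#\{|f|\ge s\}\big)^{2/3}.$$

This is the weak $L^{3/2}$ quasi-norm, which is equivalent to a norm.

**Lemma 5.** *Whp, every $y\in\mathbb R^n$ satisfies $\|\hat y\|_*\le C(\|y\|_1+\|\Pi X_1^{\mathsf T}y\|)$.*

*Proof.* Fix a smooth non-zero $\phi$, with $0\le\phi\le1$, supported in $(0,\beta)$, and put $g=\phi X_1^{\mathsf T}y$. Then

$$\hat g(\omega)=\sum_j\phi_j\,\overline{\hat x(\omega+j)}\,\hat y(\omega+j),\qquad\phi_0\ge c>0,\quad\sum_j|\phi_j|^{1/2}\le C.\tag{13}$$

Suppose that $\|\hat y\|_*>2T_0(\|y\|_1+\|g\|)$ for a large constant $T_0$. Scale $y$ so that the supremum is attained at $s=1$, and let $n_0=\#\{|\hat y|\ge1\}$. Choose a power of two $T$ with $1/2T<\|y\|_1+\|g\|\le1/T$. Then $T_0\le T\le\sqrt n$ and $n_0\ge nT^{-3/2}$.

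The vector $y$ is the mean of a random vector which is either zero or $\pm n/T$ times a coordinate vector. Average $m=\lceil nT^{-7/4}\rceil$ independent samples. By Hoeffding's inequality, some outcome $y'$ satisfies

$$\|\hat y-\hat y'\|_{48}\le CT^{-1/8}.$$

There are at most $\binom{2n+m}m\le e^{Cm\ln T}$ possible outcomes. With each we associate the set

$$A=\Big\{\omega:\ |\hat y'(\omega)|\ge\tfrac12,\ \ \sum_j|\phi_j|^{1/2}|\hat y'(\omega+j)|\le C_1\Big\}.$$

For the chosen outcome, $|A|\ge n_0-Cn_0C_1^{-3/2}-CnT^{-6}\ge n_0/2$, if $C_1$ and $T_0$ are large.

For fixed $y'$, define $g'$ by (13) and put $F(x)=\sum_A|\hat g'|$. This is a convex function of $x$ with Lipschitz constant $CC_1|A|^{1/2}$. The $\hat x(\omega)$ are orthonormal, so Khintchine's inequality gives $EF\ge2c|A|$ for some $c>0$. Talagrand's inequality for convex functions (see Ledoux 2001) now gives $F\ge c|A|$ except with probability $Ce^{-c'|A|}$.

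For large $T_0$ this outweighs the number of outcomes. So whp $F\ge c|A|$ for every $T$ and every $y'$ with $|A|\ge nT^{-3/2}/2$. For the chosen outcome, however, Hölder's inequality gives

$$F/|A|\le(n/|A|)^{1/2}\|g\|+C(n/|A|)^{1/24}\|\hat x\|_{48}\|\hat y-\hat y'\|_{48}\le CT^{-1/16}.$$

This is a contradiction for large $T_0$. ∎

**Lemma 6.** *Whp, every $y$ with $xy\ge0$ on $\mathcal A$ satisfies $\|1_{\mathcal A}y\|_{4/3}\le C\|\hat y\|_*$.*

*Proof.* Let $\|\hat y\|_*=1$ and let $T\ge2$ be a power of two. Write $y=y'+y''$, where $y'$ contains the frequencies with $|\hat y|\ge T$. There are at most $m=\lfloor nT^{-3/2}\rfloor$ of them. Since $\|y''\|^2\le4\sqrt T$, at most $4nT^{-3/2}$ sites have $|y''|\ge T$.

If $m=0$ then $y'=0$. Otherwise consider the pattern $\operatorname{sgn}(y'_t)1\{|y'_t|\ge T\}$ on $\mathcal A$. Counting the sets of frequencies and using Sauer's lemma gives at most $(n/m)^{Cm}$ possible patterns.

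By Hoeffding's inequality, every such pattern with more than $C'm\ln(n/m)$ non-zero entries disagrees with $x$ in at least a quarter of them. The exceptional probability is at most $1/n$ for each of the $O(\ln n)$ values of $T$. A disagreement forces $|y''_t|\ge T$. Hence at most $CnT^{-3/2}\ln T$ sites of $\mathcal A$ have $|y|\ge2T$. Summing over $T$ proves the lemma. ∎

**Lemma 7.** *There is a constant $C_*$ such that whp the following holds. For every $f\ge0$ on $\mathcal A$ there is a vector $w$ with $\|w\|\le C_*\|f\|_4$ and $xL^{1/2}w\ge f-C_*\|f\|_4$ on $\mathcal A$.*

*Proof.* Let $y$ be supported on $\mathcal A$, with $xy\ge0$ and $\|y\|_1=1$. Lemmas 5 and 6 give $\langle xy,f\rangle\le C_*\|f\|_4(1+\|L^{1/2}y\|)$. Apply the minimax theorem to $\langle y,L^{1/2}w-xf\rangle$. ∎

## 5. Calculation of the fractional volume

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and put

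$$P_k=\{w:xL^{1/2}w\ge k\text{ on }\mathcal A\},\qquad G_n(k)=n^{-1}\ln\gamma(P_k).$$

By Prékopa's theorem $G_n$ is concave. We use two further standard facts.

First, let $\varrho$ have a log-concave density with respect to $\gamma$, and let $\tilde\varrho$ be the law of $\tilde w=w-\bar w$. Then $\tilde w$ has covariance at most $1$ and uniformly sub-Gaussian marginals (Brascamp and Lieb 1976, Ledoux 2001). Writing $\mathcal D$ for the entropy relative to $\gamma$ divided by $n$, we have $\mathcal D(\varrho)=\frac12\|\bar w\|^2+\mathcal D(\tilde\varrho)$.

Second, the inequality of Šidák (1967), followed by a translation, gives

$$\gamma\{\|L^{1/2}(w-w_0)\|_\infty\le s\}\ge e^{-n\|w_0\|^2/2}\big(1-2H(s\sqrt{n/N})\big)^n,\tag{14}$$

where $H$ is the standard Gaussian tail. In particular,

$$w_0\in P_1\ \Longrightarrow\ G_n(k)\ge-\tfrac12(k+1)^2\|w_0\|^2-C\qquad(k\ge0).\tag{15}$$

For the Gibbs measure defining $\Phi_\epsilon(k)$, put $Q=\langle\bar y,B\bar y\rangle$ and $y'=(1+\epsilon^2L)^{-1}\bar y$. Then

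$$Ly'=\bar h,\qquad\langle y',Ly'\rangle\le Q,\qquad\|y'-\bar y\|\le\epsilon\sqrt Q.\tag{16}$$

Also $n^{-1}\operatorname{tr}(L^{1/2}-B^{1/2})^2\le C\epsilon^2$ whp. Below, the errors in lemma 3(c,d) are taken arbitrarily small after $\epsilon$ has been fixed, and are omitted.

**Lemma 8.** *For $k\ge0$ and any $a>\liminf_{\epsilon\to0}\Phi_\epsilon(k)$, whp $G_n(k)\le a$.*

*Proof.* Suppose that $G_n(k)>a$, and let $\varrho$ be $\gamma$ conditioned on $P_k$. Its mean $\bar w$ has bounded norm, and $h^*=L^{1/2}\bar w$ satisfies $xh^*\ge0$.

We can write $h^*=1_{\mathcal A}\sum_bX_bJ_b$ with $\|J\|\le\|\bar w\|$. By Hölder's inequality the transform of the sum is bounded in $L^{3/2}$. So lemma 6 gives $\|h^*\|_{4/3}\le C$. Let $h^\circ=x\min(xh^*,\epsilon^{-1/2})$.

Let $F(f)$ be $n^{-1}\ln\mathcal Z$ with $h$ replaced by $h+f$ in the cost. It is concave, with gradient $\bar y$ at zero. For $f=h^\circ-B\bar y$ this gives

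$$F(f)\le F(0)+\langle\bar y,h^\circ\rangle-Q.$$

For a lower bound on $F(f)$, use the law of $\tilde w+B^{1/2}\bar y$ in the Gibbs variational principle. The total field is then $h^\circ+B^{1/2}\tilde w$, and its violation of the level $k$ is at most

$$|(L^{1/2}-B^{1/2})\tilde w|+(k-\epsilon^{-1/2}+|L^{1/2}\tilde w|)_+.$$

The mean cost is therefore $O(\epsilon)$, and $F(f)\ge-\mathcal D(\tilde\varrho)-\frac12Q-O(\epsilon)$. Together these give

$$G_n(k)\le F(0)+\langle\bar y,h^\circ\rangle-\tfrac12Q-\tfrac12\|\bar w\|^2+O(\epsilon).\tag{17}$$

Approximate $y'$ by a test field $Y_1$ as in lemma 3(c). Since $x\bar y\ge0$, (16) gives $\|(xY_1)_-\|\le\epsilon\sqrt Q$. Add to $Y_1$ the field which lemma 3(d) associates with $(xY_1)_-$. The sum $Y$ has $\|(xY)_-\|_4$ arbitrarily small, and

$$\|Y-\bar y\|\le3\epsilon\sqrt Q,\qquad\|L^{1/2}Y\|\le(1+C\epsilon)\sqrt Q.$$

By the bound on $\|h^*\|_{4/3}$, we have $\langle Y,h^\circ\rangle\le\langle Y,h^*\rangle$ up to an arbitrarily small error. Hence

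$$\langle\bar y,h^\circ\rangle\le\sqrt Q\,\big[(1+C\epsilon)\|\bar w\|+3\sqrt\epsilon\big].$$

Completing the square in (17) gives $G_n(k)\le F(0)+O(\sqrt\epsilon)$. By theorem 1 this is whp a contradiction for a suitable small $\epsilon$. ∎

**Lemma 9.** *For $k\ge0$, $k'<k$ and any $a<\limsup_{\epsilon\to0}\Phi_\epsilon(k)$, whp $G_n(k')\ge a$.*

*Proof.* Take a small $\epsilon$ with $\Phi_\epsilon(k)$ near the upper limit, and let $\varrho$ be the Gibbs measure. Its entropy and its mean cost add up to $-n^{-1}\ln\mathcal Z$, so both are bounded. Thus $Q=\|\bar w\|^2$ is bounded, and the mean square violation of the level $k$ is $O(\epsilon)$. By Jensen's inequality the same holds for $\bar h$.

Approximate $y'$ by a test field $Y_1$. Let $Y_2$ be the field which lemma 3(d) associates with $1_{\mathcal A}(k-xLY_1)_+$, and put $Y=Y_1+Y_2/\ell$. Then

$$\|1_{\mathcal A}(k-xLY)_+\|_8+\|LY-\bar h\|=O(\sqrt\epsilon),\qquad\|L^{1/2}Y\|^2\le Q+O(\sqrt\epsilon).$$

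The law $\varrho'$ of $w'=L^{1/2}Y+\tilde w$ therefore has $\mathcal D(\varrho')\le-\Phi_\epsilon(k)+O(\sqrt\epsilon)$ whp.

Under $\varrho'$ the violation $1_{\mathcal A}(k-xL^{1/2}w')_+$ has mean $L^2$ norm $O(\sqrt\epsilon)$ and mean $L^8$ norm $O(1)$. Its mean $L^4$ norm is thus $O(\epsilon^{1/6})$. Put $\delta=C_*\epsilon^{1/12}$, and let $P'$ be the $\delta$-neighbourhood of $P_{k-\delta}$. By lemma 7, $\varrho'(P')\ge1-O(\delta)$. The entropy inequality then gives $n^{-1}\ln\gamma(P')\ge\Phi_\epsilon(k)-O(\delta)$.

Finally, the random map $w\mapsto\sqrt{1-\delta}\,w+\sqrt\delta\,\eta$ preserves $\gamma$. By (14) with $s=\delta^{-1/4}$, it sends each point of $P'$ into $P_{k''}$, where $k''=\sqrt{1-\delta}\,(k-\delta)-\delta^{1/4}$, with probability at least $e^{-O(\delta)n}$. For small $\epsilon$ this proves the lemma. ∎

*Proof of theorem 2.* For $s\ge1$ we have $P_{sk}=sP_k$. Under $\gamma$ conditioned on $P_k$, the mean of $\|w\|^2$ is at most $1-2G_n(k)$. A change of variables and Jensen's inequality give

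$$G_n(sk)\ge G_n(k)-\tfrac12(s^2-1)(1-2G_n(k)).$$

With lemmas 8 and 9, this shows that $G(k)$ exists and $G_n(k)\to G(k)$ in probability for $k>0$. Moreover $G$ is finite for all $k>0$ or for none.

In the finite case the $G_n$, being concave and non-positive, are whp uniformly Lipschitz near zero. So $G_n(0)$ and $\Phi_\epsilon(0)$ both tend to $G(0+)$. This proves (a) for $\kappa=0$, because $V(0)=\gamma(P_0)$.

Continue with the finite case. Let $(2\pi)^{N/2}e^{nW_n(s)}$ be the Lebesgue volume of the set of $J\in\mathbb R^N$ with $|J|^2\le ns$ for which the left side of (2) is at least $\sqrt n$ for all $t\le p$. By the Brunn–Minkowski inequality $W_n$ is concave, and it is non-decreasing. Radial integration gives

$$G_n(k)=\ell\ln k+\sup_s\big[W_n(s)-\tfrac12k^2s\big]+o(1).$$

Thus $G(k)-\ell\ln k$ is convex in $k^2$, and the limit (6) exists and is finite. It is positive because $p/n\le\|L^{1/2}x\|\,\|w\|$ on $P_1$.

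Legendre transformation preserves the convergence of concave functions in the interior of the limiting domain (Rockafellar and Wets 1998, theorems 7.17 and 11.34). Hence

$$W_n(s)\to\inf_k\big[G(k)-\ell\ln k+\tfrac12k^2s\big]\qquad(s>\kappa_*^{-2}).$$

Since $V$ is monotone, $n^{-1}\ln V(s^{-1/2})+\frac\ell2\ln(es/\ell)$ lies between $W_n(s)-o(1)$ and $W_n(s')+o(1)$ for any $s'>s$. Taking $s=\kappa^{-2}$ gives (7).

A solution of (2) with $\kappa>0$ provides a point of $P_1$ of norm at most $1/\kappa$. So (15) proves (b), whether or not $G$ is finite.

For (c), suppose that $G_n(0)\ge-C_0$, and fix a small $\delta>0$. Any principal submatrix of $L$ on $\lceil\delta n\rceil$ sites of $\mathcal A$ has diagonal $N/n$, and the trace of its square is at most $Cn$. It therefore has at least $c_\delta n$ eigenvalues above $\ell/2$. So the $\gamma$-probability that $\lceil\delta n\rceil$ of the fields have modulus below $s$ is at most $2^n(C_\delta s)^{c_\delta n}$.

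For small $s$ there is consequently a point $w\in P_0$ of bounded norm with $\|1_{\mathcal A}(1-xL^{1/2}w/s)_+\|_4\le\delta^{1/4}$. Lemma 7 turns $w/s$ into a point of $P_{1/2}$ of bounded norm. If this occurred with probability not tending to zero, (15) would make $G$ finite, contrary to $\kappa_*=0$.

For (d), start from $Y=0$. Repeatedly add $1/\ell$ times the field which lemma 3(d) associates with the violation $1_{\mathcal A}(1-xLY)_+$. Each step multiplies the $L^2$ norm of the violation by at most $C\sqrt\alpha$, and the new $L^8$ norm is at most a constant times the old $L^2$ norm. For small $\alpha$, lemma 7 applies after finitely many steps, and (15) shows that $G$ is finite. ∎

## 6. Cycles

For a cycle the limit $\epsilon\to0$ can be taken in the equations. Let $\nu$ be the limiting eigenvalue distribution of $L$, and let $\mu$ be its limiting spectral measure at the vector $x/\sqrt n$. Both exist by § 2. For $z>0$, $b\in\mathbb R$ and $q\ge0$ put

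$$\nu_j=\int\frac{\mathrm d\nu(s)}{(1+zs)^j},\qquad\mu_j=\int\frac{\mathrm d\mu(s)}{(1+zs)^j},\qquad\chi=\frac{1-\nu_1}{z\nu_1},$$

$$a=\frac{k-b-\sqrt q\,g}{\sqrt\chi},\qquad y=-\frac{(\ln H)'(a)}{\sqrt\chi},\qquad m=Ey.$$

**Theorem 3.** *For a cycle and any $k\ge0$, the equations*

$$\begin{gathered}-E(\ln H)''(a)=1-\nu_1,\qquad zb=m\Big(\frac1{\mu_1}-\frac1{\nu_1}\Big),\\ Ey^2=m^2\frac{\mu_2}{\mu_1^2}+(Ey^2-m^2-qz^2\nu_1^2)\frac{\nu_2}{\nu_1^2}\end{gathered}\tag{18}$$

*have a solution if and only if $\kappa_*>0$. At every solution,*

$$G(k)=E\ln H(a)+\tfrac12(qz\nu_1-bm)-\tfrac12\int\ln[\nu_1(1+zs)]\,\mathrm d\nu(s).\tag{19}$$

*Proof.* Consider (11) with constant parameters, with $B=L$, and with $e^{-U}=1\{h\ge k\}$. Its second line gives the expression for $\chi$ and the first equation of (18).

The field $\bar y=\sigma-z\bar h$ equals $(1+zL)^{-1}\sigma$, and its three components are $mx$, $-z\nu_1Z$ and $\nu_1R$. Hence $m=c\mu_1$, $c=m/\nu_1+zb$ and $Ey^2=c^2\mu_2+r\nu_2$. Eliminating $c$ and $r$ gives the other two equations. These steps are reversible, so (18) is equivalent to the saddle-point conditions. Evaluating the Gaussian integrals in (5) gives the right side of (19).

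Lemma 4 also holds in this setting, as noted in the appendix. So all solutions have the same value, and each is realised. For a realised solution $x\bar h>0$ almost surely. By lemma 3(c), there are then test fields for which $\|(1-xLY)_+\|$ is arbitrarily small. One application of lemma 3(d), followed by lemma 7 and (15), gives $\kappa_*>0$.

Conversely let $\kappa_*>0$. By stationarity, the saddle points constructed in § 3 for $\Phi_\epsilon(k)$ are constant. Equation (A1) and the Gaussian bound on entropy give $\Phi_\epsilon\le-\mathcal K-E\pi(U)$. So $z$, $Q$ and $E\pi(U)$ stay bounded as $\epsilon\to0$. Hence $v$, $\chi$ and $E\psi'=v/\chi$ stay away from zero.

Further, $\langle x,\bar h\rangle\le\sqrt{\ell Q}$, the negative part of $x\bar h$ is bounded in $L^2$, and $x\zeta\le x\bar h$. So $E(x\zeta)_+$ is bounded. If $b^2+q$ diverged, $x\zeta$ would tend to $-\infty$ in probability and $E\psi'$ would tend to zero, which is excluded.

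The parameters therefore converge along a subsequence. In the limit $E\psi'<1$, so $z>0$. The limit solves (18) and has the value $G(k)$. ∎

As a check, substitute for both $\mu$ and $\nu$ the Marchenko–Pastur law of mean $\ell$, and take $k=0$. Then $b=0$ and $q=\ell-\chi=1-\nu_1$. With $q_0=q/\ell$, the last two terms of (19) become $\frac\ell2[\ln(1-q_0)+q_0/(1-q_0)]$, as in Gardner's formula. For a cycle, the shift $b$ measures the difference between $\mu$ and $\nu$, and so records the return of the outputs as inputs.

## 7. Conclusions

The fractional volume and the optimal stability have been determined for open sequences and cycles of unbiased patterns, in networks of fixed size with long delays. Replica symmetry is exact. The correlations between the constraints enter only through the linear system (I).

We have not treated the point $\kappa=\kappa_*>0$. When $\kappa_*=0$ we have shown that the volume at zero stability is smaller than any exponential, but not that the set of solutions is empty. We have not solved the equations numerically, so the comparison with the simulations of Schröder *et al* (1996) remains to be made. It would also be interesting to treat biased patterns, and sequences generated by another network.

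## Appendix

We prove lemma 4.

*Realisation.* The iteration is of the kind used by Bolthausen (2014) and Rangan *et al* (2019). Given a saddle point, consider the $Z\in\mathcal G$ supported on $\mathcal A$ with conditional variance $q$. Such fields exist, because $(X_1X_1^{\mathsf T}-1)\eta^1$ lies in $\mathcal G$ and has unit variance. Put

$$\zeta=bx+Z,\qquad\sigma=x\psi(x\zeta)/v-\zeta/\chi,\qquad\zeta'=\chi(\Sigma\sigma/v-\sigma).$$

The agreement of (II) and (III) shows that $\sigma=cx+R$, with $R\in\mathcal R$ of conditional variance $r$. The agreement of (I) and (III), with lemma 3(a), then shows that $\zeta'=bx+Z'$, where $Z'$ is in the same set as $Z$.

Take two starting fields, and let $\Delta q$, $\Delta r$, $\Delta q'$ be the conditional mean square differences of $Z$, $R$, $Z'$. Put $d=zv=1-v/\chi$. The inequality $\Sigma z\Sigma\le\Sigma$ gives

$$\int z\,[v^2\Delta r+(1-d)^2\Delta q']\le\int v\,\Delta r.$$

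The Hermite expansion, with $1-s^j\le j(1-s)$ for $|s|\le1$, gives $v^2\Delta r\le\operatorname{Var}(\psi')\,\Delta q$. Since $\psi'$ has mean $1-d$ and lies in $[\delta,1]$ for some $\delta>0$, its variance is at most $(1-\delta)d(1-d)$. Therefore

$$\int z(1-d)^2\Delta q'\le(1-\delta)\int z(1-d)^2\Delta q.$$

The weight is positive almost everywhere and $\Delta q\le4q\in L^1$, so the set is complete in this metric. The fixed point satisfies (11).

*Comparison.* Put $T=(1+B^{1/2}zB^{1/2})^{-1}$ and $\bar y=\sigma-z\bar h$, so that $\bar h=B\bar y=\zeta+\chi\bar y$. The relative entropy of system (I) is

$$\mathcal K=\tfrac12\langle\bar y,B\bar y\rangle+\lim\frac1{2n}E\operatorname{tr}(T-1-\ln T).$$

Write each free energy in (5) as a mean energy plus an entropy. The quadratic energies cancel by (11). With $\mathcal S$ for differential entropy, this leaves

$$\Phi=-\mathcal K+\int_{\mathcal A}\Big(E[\mathcal S(\pi)-\pi(U)]-\tfrac12\ln2\pi ev\Big)\mathrm d\tau.\tag{A1}$$

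We compare the two saddle points term by term. For $\mathcal K$ we use a decomposition of the identity, as in Ball (1989).

Let $a_t$ be the columns of $T^{1/2}B^{1/2}$, and let $\Gamma=T^{-1/2}T_1T^{-1/2}$. Then $1=T+\sum z_ta_ta_t^{\mathsf T}$, $|a_t|^2=\Sigma_{tt}$ and $a_t^{\mathsf T}\Gamma a_t=(\Sigma_1)_{tt}$. Since $\ln\Gamma\le\ln s+\Gamma/s-1$ for every $s>0$,

$$\operatorname{tr}\ln\Gamma\le\operatorname{tr}(T_1-T)+\sum_tz_t\big[\Sigma_{tt}\ln s_t+(\Sigma_1)_{tt}/s_t-\Sigma_{tt}\big].$$

Choose $s=v_1/v$, and use the convexity of $\langle y,By\rangle$. This gives

$$-\mathcal K_1\le-\mathcal K-\langle\bar y,\bar h_1-\bar h\rangle+\tfrac12\int d\,\ln(v_1/v).\tag{A2}$$

For the single-site term, let $\pi$ and $\pi_1$ have means $m,m_1$ and variances $s,s_1$. We need the following refinement of the transport inequality of Talagrand (1996):

$$2\chi\,\mathrm{KL}(\pi_1|\pi)\ge(m_1-m)^2+s_1-s-s\ln(s_1/s).\tag{A3}$$

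Let $h$ have law $\pi=e^{-W}$, and let $f$ be the increasing map taking $\pi$ to $\pi_1$. As $W''\ge1/\chi$, a change of variables and an integration by parts give

$$\mathrm{KL}(\pi_1|\pi)\ge E(f-h)^2/2\chi+E(f'-1-\ln f').$$

Put $\varphi(a)=e^{W(a)}\int_a^\infty(h-m)e^{-W}\mathrm dh$. Then $E\varphi=s$ and $E\varphi f'=\operatorname{Cov}(h,f)=:s_2\le\sqrt{ss_1}$. Also $0\le\varphi\le\chi$, because $W'-(h-m)/\chi$ is non-decreasing with non-negative mean. By Jensen's inequality,

$$\chi E(f'-1-\ln f')\ge E\varphi\,(f'-1-\ln f')\ge s_2-s-s\ln(s_2/s).$$

Since $E(f-h)^2=(m_1-m)^2+s_1+s-2s_2$, this proves (A3).

Writing out the relative entropy, (A3) reads

$$\mathcal S(\pi_1)-\pi_1(U)\le\mathcal S(\pi)-\pi(U)+\bar y(\bar h_1-\bar h)+\frac s{2\chi}\ln\frac{s_1}s.$$

Given $\tau$, the last term has mean at most $\frac12(1-d)\ln(v_1/v)$, again by Jensen's inequality. Average and add (A2). The terms in $\bar y$ cancel, and the logarithms cancel against those in (A1). What remains is (12).

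*Hard constraints.* In § 6, $B=L$, the wall is hard and $z>0$ is constant. Then $\Sigma$ and $T$ still belong to $\mathfrak B$, and $n^{-1}E\operatorname{tr}\ln T$ converges. The contraction is strict because $\operatorname{Var}(\psi')<d(1-d)$ and neither side depends on $\tau$. The integration by parts has no boundary term because $f(k)=k$. Both proofs therefore apply. ∎
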